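\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\Rtyp}{R_{\text{\rm typ-max}}}
\newcommand{\HCP}{\mathcal{H}_{\mathrm{CPRNN}}}
\newcommand{\HBI}{\mathcal{H}_{\mathrm{CPBIRNN}}}
\newcommand{\FCP}{\mathcal{F}_{\mathrm{CPRNN}}}
\newcommand{\FBI}{\mathcal{F}_{\mathrm{CPBIRNN}}}
\newcommand{\CP}[1]{[\![#1]\!]}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Rank Thresholds for Second-order RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
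A CPRNN is a second-order recurrent network whose weight tensor has CP rank at most $R$. Under restrictions on the activation and the dimensions, its expressivity is known to increase strictly with $R$ up to the largest typical tensor rank. We show that it increases strictly up to the maximal tensor rank, where it stops, in all dimensions and for every non-constant continuous activation. For linear, $\tanh$ and ReLU activations, the separation persists when only one scalar output is observed and the lower-rank network has any number of hidden units. When functions need only be approximated, the threshold is exactly the largest typical rank. These results determine all inclusions between CPRNN classes of different ranks and hidden sizes for the three activations. We also prove strictness up to the maximal rank for deep bilinear networks with linear activation, where it was known for ranks below the hidden size.
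\end{abstract}

\section{Introduction}

A second-order recurrent neural network (2RNN) multiplies its input with its previous hidden state through a third-order tensor \citep{giles}. With $n$ hidden units and $d$ inputs this tensor has $n^2d$ entries, so it is usually factorized \citep{sutskever,wu}. \citet{liz24} studied the factorization given by a CP decomposition of rank $R$. They called the model a CPRNN, or a CPBIRNN when it has no first-order terms, and asked how its expressivity depends on $R$.

Two numbers attached to $n\times d\times n$ tensors enter their answer: the maximal rank $\Rmax$, and the largest rank $\Rtyp$ that occurs with positive probability. Their main theorem says that expressivity is constant from $\Rmax$ on, and that it grows strictly below $\Rtyp$ under two hypotheses. The first is $n\le d$. The second is that the activation is linear or, for CPBIRNNs, analytic and invertible. The networks being compared have the same hidden size, and all their hidden states are observed. Several questions remain:
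\begin{itemize}
\item Where does the growth stop? \citet{liz24} leave the range $\Rtyp\le R<\Rmax$ open, and conjecture that strictness extends to $\tanh$ and ReLU.
\item If only an output is observed, can extra hidden units make up for missing rank?
\item What changes when functions need only be approximated, or when layers are stacked?
\end{itemize}

We approach these questions through one observation. After a fixed history, the next pre-activation is an affine function of the next input, and its slope is an affine function of the hidden state. The tensor can therefore be recovered from the slopes after a few well-chosen histories. The work lies in finding such histories for tensors of non-typical rank, and in reading the slopes from the outputs of an unknown, wider network whose weights may diverge. Table~\ref{tab} compares the outcome with earlier results.

\begin{table}[t]
\centering\small
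\begin{tabular}{lll}
\toprule
Setting & \citet{liz24,liz26} & This paper\\
\midrule
CPRNN, hidden states & $R<\Rtyp$, $n\le d$, & iff $R<\Rmax$,\\
 & $\sigma$ linear & $\sigma$ continuous, non-constant\\[2pt]
CPBIRNN, hidden states & $R<\Rtyp$, $n\le d$, & iff $R<\Rmax$,\\
 & $\sigma$ analytic, invertible & $\sigma$ continuous, not even\\[2pt]
Scalar output, against any hidden size & --- & iff $R<\Rmax$\\
The same, up to approximation & --- & iff $R<\Rtyp$\\[2pt]
Deep linear CPBIRNN & $R<n$ & $R<\Rmax$ (sharp if $n\le d$)\\
\bottomrule
\end{tabular}
\caption{When rank $R+1$ is strictly more expressive than rank $R$. The third and fourth settings cover linear, $\tanh$ and ReLU activations $\sigma$.}\label{tab}
\end{table}

\paragraph{Summary of contributions}
Theorem~\ref{thm:state} closes the open range, proves the conjecture on activations and removes the hypothesis $n\le d$. Theorem~\ref{thm:out}, our main result, shows that hidden size cannot replace rank, and that exact and approximate computation have different thresholds. Corollary~\ref{cor:order} deduces all inclusions between the classes. It also disproves a second conjecture of \citet{liz24}, on saturation in the hidden size. Theorem~\ref{thm:deep} treats deep networks. The paper is theoretical and reports no experiments.

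\paragraph{Related work}
The closest later result is that of \citet{liz26}, who prove strictness for deep linear CPBIRNNs when $R<n$. The idea of using CP rank as an invariant of the computed function comes from \citet{liz24}. Bilinear networks with linear activation are weighted automata \citep{li}, and our use of reachable and observable states follows the minimization theory of these automata \citep{schutz}. The recovery of weights from outputs was studied by \citet{sussmann} for shallow $\tanh$ networks and by \citet{albertini} for first-order RNNs. We borrow the use of complex poles from this literature, in particular from \citet{fefferman}. \citet{bioli} analyze limits of shallow $\tanh$ networks by sorting neurons according to the limits of their parameters. Our Lemma~\ref{lem:tanh} is a statement of that kind, and we claim no novelty for it. That approximation of tensors is governed by border rank is classical \citep{desilva}, and \citet{arefin} apply this to multiplicative feed-forward blocks.

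\section{Preliminaries}

\subsection{Notation}
Everything is real, and the input dimension $d\ge1$ is fixed. We write $e_i$ for the canonical basis vectors, $\one$ for the all-ones vector and $\odot$ for the element-wise product. Hyperplanes are affine. A tensor $\T\in\R^{n\times d\times n}$ is viewed as the bilinear map $\T(h,x)_k=\sum_{i,j}\T_{ijk}h_ix_j$. Thus $\T(h,\cdot)$ is an $n\times d$ matrix and $\T_x=\T(\cdot,x)$ is an $n\times n$ matrix. Exchanging the first and third modes gives the tensor $\T^\top$.

\subsection{CP decomposition}
For matrices $A,B,C$ with $R$ columns, $\CP{A,B,C}$ is the tensor $(h,x)\mapsto C(A^\top h\odot B^\top x)$. The \emph{rank} of $\T$ is the least $R$ for which $\T$ has this form. Its \emph{border rank} is the least $R$ for which it is a limit of such tensors.

A \emph{restriction} of $\T$ is a tensor $(h,x)\mapsto M\T(Ph,x)$, where $M$ and $P$ are matrices. Restriction increases neither rank nor border rank. Both are therefore preserved by padding with zeros. They are also preserved when $M$ and $P$ are invertible, in which case we call the two tensors \emph{equivalent}.

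Let $\Rmax(n)$ be the largest rank in $\R^{n\times d\times n}$, and $\Rtyp(n)$ the largest rank taken on a set of positive measure. The tensors of a given rank form a semialgebraic set, which has positive measure exactly when it has an interior point. Hence
\begin{equation}\label{eq:dense}
\text{the tensors of rank at most $R$ are dense if and only if } R\ge\Rtyp(n).
\end{equation}

\subsection{Models}
\begin{definition}
A \emph{2RNN} of hidden size $n$ starts from a state $h^0\in\R^n$ and computes
\[
h^t=\sigma\big(\T(h^{t-1},x^t)+Vh^{t-1}+Ux^t+b\big),
\]
where $\sigma:\R\to\R$ acts element-wise. It is a \emph{BIRNN} if $U,V,b$ vanish. A \emph{CPRNN} (resp.\ \emph{CPBIRNN}) of rank $R\ge0$ is a 2RNN (resp.\ BIRNN) whose tensor has rank at most $R$. A network is \emph{linear} if $\sigma$ is the identity.
\end{definition}

A \emph{history} is a finite input sequence $u$. We write $h(u)$ for the state it leads to, with $h(\emptyset)=h^0$, and $uv$ for concatenation. For a single input $x$,
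\[
h(ux)=\sigma\big(L(u)x+c(u)\big),\qquad L(u)=\T(h(u),\cdot)+U,\qquad c(u)=Vh(u)+b .
\]
We call $L(u)$ the \emph{slope matrix} after $u$.

\section{Theoretical results}

All networks compared in one statement have the same activation.

\begin{definition}
$\HCP(R,n)$ is the set of maps $u\mapsto h(u)$, on non-empty histories, computed by CPRNNs of rank $R$ and hidden size $n$. For a fixed output dimension $q\ge1$, $\FCP(R,n)$ is the set of maps $u\mapsto Wh(u)$ with $h\in\HCP(R,n)$ and $W\in\R^{q\times n}$. A bar denotes closure under convergence that is uniform on compact sets of histories of each length. We use the same notation for the other models.
\end{definition}

\subsection{Expressive power of CPRNNs: the saturation point of the rank}

Our first result locates the end of the hierarchy. The answer does not depend on the activation.

\begin{theorem}\label{thm:state}
Let $n,d\ge1$ and $R\geq 0$, and let $\sigma$ be continuous.
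\begin{itemize}
\item If $\sigma$ is not constant, then $\HCP(R,n)\subsetneq\HCP(R+1,n)$ if and only if $R<\Rmax(n)$.
\item If $\sigma$ is not even, then $\HBI(R,n)\subsetneq\HBI(R+1,n)$ if and only if $R<\Rmax(n)$.
\end{itemize}
\end{theorem}

The inclusions, and the equalities for $R\ge\Rmax(n)$, are due to \citet{liz24}. Both points apply to every invertible continuous activation, and also to ReLU, GELU and SiLU.

\paragraph{Sketch of proof}
The function $x\mapsto h(ux)$ determines the rows of $L(u)$ up to sign. It is therefore enough to build a network with a tensor of rank $R+1$ that reaches sufficiently many independent states. In a CPRNN, the first-order terms can provide a shift register. In a CPBIRNN, we change bases separately in the first and third modes so that the network cycles through a basis. Neither operation changes the rank of the tensor, which is why non-typical ranks cause no difficulty.

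\paragraph{Explicit bounds}
Counting parameters and slices gives
\[
\frac{n^2d}{2n+d-2}\le\Rtyp(n)\le\Rmax(n)\le\min\{nd,n^2\}.
\]
The two thresholds can be far apart. For $d=2$ and $n\ge2$, we have $\Rtyp(n)=n+1$ \citep{tbk} and $\Rmax(n)=\lfloor 3n/2\rfloor$ \citep{jaja}.

They can also differ when $n\le d$. For $n\ge3$ and $d=n^2-2$, we have $\Rtyp(n)=d$ \citep{tb}. Consider a tensor whose slices $\T_x$ form the space $\{X: X_{11}=0,\ X_{12}=-X_{21}\}$. Every rank-one matrix in this space has $X_{12}=0$. Such matrices do not span the space, so the tensor has rank greater than $d$.

\subsection{Expressive power of CPRNNs: hidden size cannot replace rank}

Theorem~\ref{thm:state} asks the lower-rank network to reproduce every hidden unit. We now ask it to reproduce a single output, possibly only in the limit, with as many units as it likes. Call $\sigma$ \emph{admissible} if it is $\tanh$, or if it is continuous, piecewise affine with finitely many pieces, and equal to the identity on $[0,1]$. The identity, ReLU, leaky ReLU and hard $\tanh$ are admissible.

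\begin{theorem}\label{thm:out}
Let $\sigma$ be admissible, let $n,d,q\ge1$ and let $1\le r\le\Rmax(n)$. There is a function $f\in\FBI(r,n)$ such that, for every hidden size $m$:
\begin{itemize}
\item $f\notin\FCP(r-1,m)$.
\item If $r\le\Rtyp(n)$, then $f\notin\overline{\FCP(r-1,m)}$.
\end{itemize}
\end{theorem}

No bound is placed on the weights of the competing networks. They may use first-order terms, although $f$ does not.

For $\tanh$, sequences of length two suffice, and the phenomenon is generic. Fix any tensor $\T$. For almost every choice of the other weights, computing the resulting scalar function requires the rank of $\T$, and approximating it at any fixed hidden size requires the border rank of $\T$ (Lemma~\ref{lem:generic}).

\paragraph{Sketch of proof}
Every case is reduced to the following lemma, which assumes no relation between the states of the networks.

\begin{lemma}\label{lem:transfer}
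Consider a 2RNN with hidden size $s$, tensor $\T$ and slope matrices $L$, and histories $u_0,\dots,u_s$ whose states are affinely independent. Let $L_\nu$, $\nu\in\mathbb N$, be the slope matrices of CPRNNs of rank $R$. Suppose there are matrices $M_\nu$ with
\[
M_\nu L_\nu(u_i)\longrightarrow L(u_i)\qquad(i=0,\dots,s).
\]
Then $\T$ has border rank at most $R$. If equality holds for some $\nu$ and all $i$, then $\T$ has rank at most $R$.
\end{lemma}

For $\tanh$, each unit of the target creates complex poles in $x\mapsto f(ux)$. These poles force the slope of some competing unit to tend to an odd multiple of the target slope, even when other weights diverge. For piecewise affine activations, we run the target where $\sigma$ is the identity and observe it through several suffixes. On each activation pattern, the gradient of the competitor's output is a combination of the rows of its slope matrix. In both cases we obtain matrices $M_\nu$ that depend on the history only through a discrete label. A covering argument then gives $s+1$ independent states with the same label.

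Adding a lower bound on the hidden size yields the full order between the classes.

\begin{corollary}\label{cor:order}
Let $\sigma$ be the identity, $\tanh$ or ReLU. For all $n,m\ge1$ and $R,R'\ge0$:
\begin{itemize}
\item $\FCP(R,n)\subseteq\FCP(R',m)$ if and only if $m\ge n$ and $R'\ge\min\{R,\Rmax(n)\}$.
\item $\FCP(R,n)\subseteq\overline{\FCP(R',m)}$ if and only if $m\ge n$ and $R'\ge\min\{R,\Rtyp(n)\}$.
\end{itemize}
The same holds for CPBIRNNs if $\sigma=\tanh$ and $R\ge1$, or if $\sigma$ is ReLU and $R,d\ge2$.
\end{corollary}

Both thresholds in Theorem~\ref{thm:out} are thus optimal. The ranks between $\Rtyp$ and $\Rmax$ add new functions, but all of them are limits of functions of rank $\Rtyp$.

\citet{liz24} conjectured that, for every real analytic activation, $\FBI(R,n)$ stops growing with $n$ once $n\ge R$. The corollary shows that this is false. With $\tanh$, every additional unit enlarges the class, even at rank one.

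\subsection{Expressive power of CPRNNs: deep networks}

Following \citet{liz26}, a linear CPBIRNN of depth $D$ is a stack of $D$ linear CPBIRNNs of hidden size $n$ and rank $R$. Its states satisfy
\[
h^{(l)}(ux)=\T^{(l)}\big(h^{(l)}(u),\,h^{(l-1)}(ux)\big),\qquad h^{(0)}(ux)=x .
\]
Let $\HBI(R,n,D)$ be the set of maps $h^{(D)}$. Those authors separate consecutive ranks below $n$ using the dimension spanned by the states. This dimension cannot exceed $n$, so higher ranks need another argument.

\begin{theorem}\label{thm:deep}
For the linear activation, all $n,d,D\ge1$ and all $R<\Rmax(n)$,
\[
\HBI(R,n,D)\subsetneq\HBI(R+1,n,D).
\]
If $n\le d$, the two classes are equal for all $R\ge\Rmax(n)$.
\end{theorem}

For $d=n$, this raises the number of strict steps from $n$ to more than $n^2/3$.

\paragraph{Sketch of proof}
We put the high-rank tensor in the first layer and element-wise products in the others. At time $t$, layer $l$ has degree of order $t^{l-1}$ in the first input, which outgrows all lower layers of any competitor. This rules out linear relations among its coordinates with coefficients taken from lower layers. The layers of the two networks can then be identified one at a time, starting from the top.

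\subsection{Comparison with RNNs, 2RNNs and MIRNNs}

A first-order RNN is a CPRNN of rank $0$, so it is covered by the case $r=1$ of Theorem~\ref{thm:out}. A MIRNN \citep{wu} of hidden size $m$ has second-order term $\alpha\odot Vh\odot Ux$, which makes it a CPRNN of rank $m$ \citep{liz24}. Since $\Rmax(n)\ge\lfloor3n/2\rfloor>n$ for $n,d\ge2$, Theorems~\ref{thm:state} and~\ref{thm:out} immediately give the following.

\begin{corollary}
Let $\sigma$ be continuous and non-constant.
\begin{itemize}
\item $\HCP(R,n)=\mathcal H_{\mathrm{2RNN}}(n)$ if and only if $R\ge\Rmax(n)$.
\item $\mathcal H_{\mathrm{MIRNN}}(n)\subsetneq\HCP(R,n)$ whenever $R>n\ge2$ and $d\ge2$.
\item If $\sigma$ is admissible and $\mathcal F_{\mathrm{2RNN}}(n)\subseteq\overline{\mathcal F_{\mathrm{MIRNN}}(m)}$, then $m\ge\Rtyp(n)\ge n^2d/(2n+d-2)$.
\end{itemize}
\end{corollary}

\section{Conclusion}

The rank hierarchy of CPRNNs ends at the maximal tensor rank. For linear, $\tanh$ and ReLU activations, its approximate version ends at the largest typical rank, and no fixed increase in hidden size removes a step from either hierarchy. Some questions are not settled here. We give no rate for the approximation error as the competitor's hidden size grows. Our proofs use real-valued inputs and do not cover one-hot inputs. For deep networks, we treat neither nonlinear activations nor the ranks above $\Rmax(n)$ that the upper layers may have when $d<n$.

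\appendix
\section{Proofs}

Throughout, $1\le r\le\Rmax(n)$ and $s=\min\{r,n\}$. We write $\T^{[r]}\in\R^{s\times d\times s}$ for the tensor of Lemma~\ref{lem:tensor}. It has rank $r$, and border rank $r$ if $r\le\Rtyp(n)$. Lemmas~\ref{lem:tensor}--\ref{lem:linear} are proved in Section~\ref{sec:add}, independently of the rest.

\subsection{Proof of Theorem~\ref{thm:state}}

\begin{lemma}\label{lem:sign}
Let $\sigma$ be continuous and non-constant. If $\sigma(\ell^\top x+c)=\sigma(\ell'^\top x+c')$ for all $x\in\R^d$, then $\ell'=\pm\ell$. If moreover $c=c'=0$ and $\sigma$ is not even, then $\ell'=\ell$.
\end{lemma}

\begin{proof}
Suppose $|\ell^\top x|\ne|\ell'^\top x|$ for some $x$. Restricting to the line $\R x$ gives $\sigma=\sigma\circ\kappa$ for an affine contraction $\kappa$ of $\R$. Iterating $\kappa$ and using continuity at its fixed point shows that $\sigma$ is constant, a contradiction. So the product of the linear forms $\ell-\ell'$ and $\ell+\ell'$ vanishes, and one of them is zero. Finally, if $c=c'=0$ and $\ell'=-\ell\neq0$, then $\sigma$ is even.
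\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
The set of tensors of rank at most $R$ grows with $R$ and is the whole space for $R\ge\Rmax(n)$. This gives the inclusions and the equalities. Let now $r=R+1\le\Rmax(n)$.

\paragraph{Strict inclusion for CPRNNs}
Choose $z_0,z_1$ with $\sigma(z_0)<\sigma(z_1)$, and put $I=[\sigma(z_0),\sigma(z_1)]$. Let $\alpha$ be the affine map with $\alpha(\sigma(z_i))=z_i$ for $i=0,1$. Then $\sigma(\alpha(I))\supseteq I$. Consider the first-order network
\[
h^t_1=\sigma(x^t_1),\qquad h^t_{k+1}=\sigma(\alpha(h^{t-1}_k))\quad(1\le k<n).
\]
At time $n$ its coordinates are $(\sigma\circ\alpha)^{k-1}(\sigma(x_1^{n-k+1}))$, so it reaches every point of $I^n$. Choose $2n+1$ histories of length $n$ such that any $n+1$ of their states are affinely independent. Add the second-order term $\T=\varepsilon\T^{[r]}$, padded to size $n$. By continuity, the independence persists for small $\varepsilon>0$.

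Suppose a 2RNN with weights $\T',U'$ computes the same states, and fix $k$. By Lemma~\ref{lem:sign}, the $k$-th rows of $\T'(h,\cdot)+U'$ and $\T(h,\cdot)+U$ agree up to sign at each of the $2n+1$ chosen states. One sign occurs at least $n+1$ times. Both rows are affine in $h$, so they agree with this sign for all $h$. Thus $\T'=M\T$ for a diagonal matrix of signs $M$, and $\T'$ has rank $r>R$.

\paragraph{Strict inclusion for CPBIRNNs}
The range of $\sigma$ is a non-trivial interval. Choose $z_0$ such that $\delta=\sigma(z_0)-\sigma(0)\notin\{0,-s\sigma(0)\}$. Then $z_0\ne0$, and the vectors
\[
\eta_i=\sigma(z_0e_i)=\sigma(0)\one+\delta e_i
\]
form a basis of $\R^s$. Applying Lemma~\ref{lem:greedy} $s$ times gives a basis $p_1,\dots,p_s$ and inputs $\xi_i$ such that the vectors $y_i=\T^{[r]}(p_i,\xi_i)$ also form a basis. Define invertible matrices by $P\eta_i=p_i$ and $My_i=z_0e_{i+1}$, with indices modulo $s$. The tensor $\T=M\T^{[r]}(P\cdot,\cdot)$ has rank $r$, and $\sigma(\T(\eta_i,\xi_i))=\eta_{i+1}$.

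Pad $\T$ with zeros to size $n$, and extend each $\eta_i$ to $\bar\eta_i\in\R^n$ by entries $\sigma(0)$. Started at $\bar\eta_1$ and fed $\xi_1,\dots,\xi_s$, the resulting BIRNN visits every $\bar\eta_i$ at a positive time. Suppose a BIRNN with tensor $\T'$ computes the same states. By Lemma~\ref{lem:sign}, the first $s$ rows of $\T'(\bar\eta_i,\cdot)$ equal $\T(\eta_i,\cdot)$ for each $i$. Hence $\T$ is a restriction of $\T'$, which therefore has rank at least $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:out}}

It suffices to treat $q=1$, since the other outputs can be set to zero. We write $f=w^\top h$ for the target. Suppose that $f_\nu\to f$, where each $f_\nu$ is computed by a CPRNN of rank $R$ and hidden size $m$. The objects attached to that network carry the index $\nu$. Exact computation is the \emph{constant case}, in which no weight depends on $\nu$.

To take limits for all histories at once, fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. We use only the following standard facts. Every real sequence has a limit $\ulim$ in $[-\infty,\infty]$, which extends the usual limit and is linear where finite. A sequence in a finite set takes exactly one value on a set of indices belonging to $\mathcal U$. Finitely many sequences converge to their $\mathcal U$-limits along a common subsequence.

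For each activation we construct a target BIRNN whose tensor is equivalent to $\T^{[r]}$, up to padding. We then find histories $u_i$ whose states form an affine basis, and matrices $M_\nu$, such that
\begin{equation}\label{eq:goal}
\ulim M_\nu L_\nu(u_i)=L(u_i)\ \text{ for all $i$, and $M_\nu$ is independent of $\nu$ in the constant case.}
\end{equation}
Lemma~\ref{lem:transfer}, applied along a subsequence, shows that $R$ is at least the border rank of $\T^{[r]}$. In the constant case it shows that $R\ge r$. These are the two claims of the theorem.

\subsubsection{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
The vectors $\delta_i=h(u_i)-h(u_0)$, $1\le i\le s$, form a basis. Define $P_\nu$ by $P_\nu\delta_i=h_\nu(u_i)-h_\nu(u_0)$. The first-order terms cancel in differences, so
\[
M_\nu\T_\nu(P_\nu\delta_i,\cdot)=M_\nu\big(L_\nu(u_i)-L_\nu(u_0)\big)\longrightarrow L(u_i)-L(u_0)=\T(\delta_i,\cdot).
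\]
Thus $\T$ is a limit of restrictions of the tensors $\T_\nu$. In the case of equality, it is itself such a restriction.
\end{proof}

\subsubsection{The hyperbolic tangent}

Call a matrix \emph{incommensurate} if no row is zero or a rational multiple of another row. The definition applies in particular to column vectors. If $L$ is incommensurate, then so is $Lx$ for all $x$ outside countably many hyperplanes.

The poles of $z\mapsto\tanh(\lambda z+c)$ have imaginary parts equal to the odd multiples of $\pi/(2\lambda)$. Hence, if $\lambda\in\R^n$ is incommensurate, no two of the functions $\tanh(\lambda_kz+c_k)$ share a pole.

We use the following inequality of \citet{be}. If $E(z)=a_0+\sum_{j=1}^Na_je^{\mu_jz}$ with arbitrary real $a_j$ and $\mu_j$, then
\begin{equation}\label{eq:be}
|E'(y)|\le\frac{2N-1}{\min\{y-a,\,b-y\}}\,\max_{[a,b]}|E|\qquad(a<y<b).
\end{equation}

\begin{lemma}\label{lem:tanh}
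Let $g(z)=\sum_{k=1}^nw_k\tanh(\lambda_kz+c_k)$, with $\lambda$ incommensurate and all $w_k\ne0$. Suppose that
\[
g_\nu(z)=\sum_{l=1}^mw_{\nu l}\tanh(\lambda_{\nu l}z+c_{\nu l})
\]
converges to $g$ uniformly on $[0,1]$, and that $\lambda_{\nu l}\to\lambda_l^*\in[-\infty,\infty]$ for each $l$. Then for each $k$, some $\lambda^*_l$ is an odd integer multiple of $\lambda_k$.
\end{lemma}

\begin{proof}
Put $a_{\nu l}(z)=\lambda_{\nu l}z+c_{\nu l}$. Pass to a subsequence along which $c_{\nu l}\to c_l^*\in[-\infty,\infty]$ and, whenever $\lambda_l^*$ is infinite, the zero of $a_{\nu l}$ converges in $[-\infty,\infty]$. Choose a non-trivial closed interval $J\subset[0,1]$ that avoids the limits of these zeros.

Call $l$ \emph{finite} if $\lambda_l^*$ and $c_l^*$ are both finite. For every other $l$, $a_{\nu l}$ tends to $+\infty$ or to $-\infty$ uniformly on $J$. As $\tanh$ is odd, we may change the signs of these units so that the limit is $-\infty$. Then, uniformly on $J$,
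\[
Q_\nu=\prod_{l=1}^m\big(1+e^{2a_{\nu l}}\big)\longrightarrow Q=\prod_{l\text{ finite}}\big(1+e^{2(\lambda_l^*z+c_l^*)}\big),
\qquad E_\nu=g_\nu Q_\nu\longrightarrow gQ .
\]

Since $\tanh a=(e^{2a}-1)/(e^{2a}+1)$, each $E_\nu$ is a combination of at most $N=2^m$ real exponentials, and so are its derivatives. Iterating \eqref{eq:be} bounds each derivative of $E_\nu$, uniformly in $\nu$, on compact subsets of the interior of $J$. By the Arzel\`a--Ascoli theorem, all derivatives converge there to those of $gQ$.

Each $E_\nu$ satisfies an equation $\sum_{j=0}^N\beta_{\nu j}E_\nu^{(j)}=0$ with a constant unit vector $\beta_\nu$. Along a subsequence, $\beta_\nu$ converges to a unit vector. So $gQ$ satisfies a non-trivial linear differential equation with constant coefficients inside $J$, and agrees there with an entire function. By the identity theorem, the meromorphic function $gQ$ is entire.

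The point $z_k=(\mathrm i\pi/2-c_k)/\lambda_k$ is a pole of exactly one term of $g$, hence of $g$. Therefore $Q(z_k)=0$, that is, $e^{2(\lambda_l^*z_k+c_l^*)}=-1$ for some finite $l$. The imaginary part of the exponent is $\pi\lambda_l^*/\lambda_k$, and it must be an odd multiple of $\pi$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let the target be any $\tanh$ 2RNN of hidden size $n$ with $L(\emptyset)$ incommensurate and all $w_k\ne0$. Then $m\ge n$, and \eqref{eq:goal} holds for some histories of length one.
\end{lemma}

\begin{proof}
In this proof $u$ ranges over $\R^d$, the histories of length one.

\emph{Step 1: almost every $L(u)$ is incommensurate.}
The functions $1,h_1(u),\dots,h_n(u)$ are linearly independent, because on a suitable line the $h_k$ have non-empty disjoint sets of poles. They are also analytic. So the preimage under $u\mapsto h(u)$ of any hyperplane is a null set. The states $h$ for which $\T(h,\cdot)+U$ is not incommensurate form a countable union of affine subspaces. These subspaces are proper, since none contains $h^0$. The claim follows.

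\emph{Step 2: recovering one slope matrix.}
Fix $u$ with $L(u)$ incommensurate, and fix $k$. For $l\le m$ and an odd integer $p$, the set
\[
X_{l,p}=\big\{x\in\R^d:\ \ulim (L_\nu(u)x)_l=p\,(L(u)x)_k\big\}
\]
is a linear subspace. Let $x$ be such that $L(u)x$ is incommensurate. Apply Lemma~\ref{lem:tanh} to the outputs on the sequences $(u,zx)$, along a subsequence on which the entries of $L_\nu(u)x$ converge to their $\mathcal U$-limits. It shows that $x$ lies in some $X_{l,p}$. Countably many subspaces thus cover almost all of $\R^d$, so one of them, $X_{l_k,p_k}$, is the whole space.

The indices $l_1,\dots,l_n$ are distinct because $L(u)$ is incommensurate. Hence $m\ge n$. Let $M(u)\in\R^{n\times m}$ have the entry $1/p_k$ at position $(k,l_k)$ for each $k$, and zeros elsewhere. Then $\ulim M(u)L_\nu(u)=L(u)$.

\emph{Step 3: a common matrix.}
The matrix $M(u)$ takes countably many values. So some value $M$ is taken on a set of histories that is not contained in a null set. By Step 1, their states lie in no hyperplane. Choose $n+1$ affinely independent ones and put $M_\nu=M$.
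\end{proof}

To construct the target, pad $\T^{[r]}$ to size $n$ and choose $h^0,x$ with $\T^{[r]}(h^0,x)\neq0$. Let $G$ be an invertible matrix sending this vector to $(1,\pi,\dots,\pi^{n-1})^\top$. For the BIRNN with tensor $G\T^{[r]}$ and initial state $h^0$, the vector $L(\emptyset)x$ is incommensurate, hence so is $L(\emptyset)$. With $w=\one$, Lemma~\ref{lem:generic} proves Theorem~\ref{thm:out} for $\tanh$.

\subsubsection{Piecewise affine activations}

\begin{lemma}\label{lem:box}
There are a linear BIRNN with tensor equivalent to $\T^{[r]}$, an output $f=w^\top h$, a set of histories $\Omega$, a non-empty open set $X\subset\R^d$, and sequences $v_1,\dots,v_s$ with the following properties.
\begin{itemize}
\item[(i)] Along every sequence $uxv_k$ with $u\in\Omega$ and $x\in X$, the states at positive times lie in $[0,1]^s$.
\item[(ii)] $h(\Omega)$ is not covered by finitely many hyperplanes.
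\item[(iii)] $f(uxv_k)=o_k^\top L(u)x$, where $o_1,\dots,o_s$ is a fixed basis of $\R^s$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case $r\le n$.}
Here $\T^{[r]}(h,x)=x_1\diag(\mu)h$ with $0<\mu_1<\dots<\mu_s<1$. Take $h^0=w=\one$ and $X=\{0<x_1<1\}$. Let $\Omega$ consist of the sequences $(\alpha e_1,e_1,\dots,e_1)$ of all lengths $t\geq1$, with $0<\alpha\le1$. Let $v_k$ consist of $k-1$ copies of $e_1$. Then (i) is clear, and (iii) holds with the Vandermonde basis $o_k=(\mu_i^{k-1})_i$.

The states in $h(\Omega)$ are the vectors $\alpha(\mu_i^t)_i$. If finitely many hyperplanes covered them, one would contain the whole line spanned by $(\mu_i^t)_i$ for infinitely many $t$. This is impossible, since $\sum_ia_i\mu_i^t\ne0$ for $a\ne0$ and large $t$.

\emph{Case $r>n$.}
Here $s=n\ge2$. Take the network of Lemma~\ref{lem:linear}. By part (a) of that lemma, some sequence $\xi$ of length $2n-1$ ends in a non-zero state, so all its states are non-zero. Choose a linear form $\phi$ that vanishes at none of them. Rescale the inputs of $\xi$ one after another so that $\phi(h^t)=1/2$ for $1\le t\le2n-1$.

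Complete $\phi$ to a basis $\phi,\psi_2,\dots,\psi_n$ of linear forms, and rewrite the network in the coordinates $\phi,\phi+\varepsilon\psi_2,\dots,\phi+\varepsilon\psi_n$. For small $\varepsilon>0$, these $2n-1$ states lie in $(0,1)^n$. The same is then true on an open neighborhood $\Omega\times X\times Y$ of $\xi$, where $\Omega$ and $Y$ consist of sequences of length $n-1$.

For $a\ne0$, part (a) shows that $a^\top h(u)$ is a non-zero homogeneous polynomial of degree $n-1\geq 1$ on $\Omega$. Its level sets are null, which gives (ii). By part (b), the vectors $o_v$ span $\R^n$. They are polynomial in $v$, so they already span as $v$ ranges over the open set $Y$. Choosing $v_1,\dots,v_n\in Y$ for which they form a basis gives (i) and (iii).
\end{proof}

Our target is the network of Lemma~\ref{lem:box} with the identity replaced by $\sigma$. By (i), this changes nothing along the sequences $uxv_k$. Padding shows that its function lies in $\FBI(r,n)$.

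Partition $\R$ into finitely many intervals on which $\sigma$ is affine. When network $\nu$ reads $uxv_k$, record which interval contains each of its $m$ pre-activations at each step after $u$. This \emph{pattern} $\omega$ lies in a finite set that does not depend on $\nu$, $u$ or $x$. If the affine pieces are fixed according to $\omega$, the output is an affine function of the pre-activation $L_\nu(u)x+c_\nu(u)$, because the inputs in $v_k$ are fixed. So, whenever the pattern is $\omega$,
\begin{equation}\label{eq:pattern}
f_\nu(uxv_k)=g_{\nu,k,\omega}^\top\big(L_\nu(u)x+c_\nu(u)\big)+\beta_{\nu,k,\omega},
\end{equation}
where $g_{\nu,k,\omega}$ and $\beta_{\nu,k,\omega}$ depend only on $k$, $\omega$ and the weights of network $\nu$.

Fix $u\in\Omega$ and $k$. Label each $x\in X$ by the pattern that occurs on a set of indices $\nu$ in $\mathcal U$. Finitely many hyperplanes do not cover $X$, so there are $d+1$ affinely independent points with a common label $\omega_k(u)$. Taking differences of \eqref{eq:pattern} at these points and using (iii) gives
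\[
\ulim g_{\nu,k,\omega_k(u)}^\top L_\nu(u)=o_k^\top L(u).
\]

The tuple $(\omega_1(u),\dots,\omega_s(u))$ takes finitely many values. By (ii), one value $(\omega_1,\dots,\omega_s)$ is shared by $s+1$ histories with affinely independent states. Let $O$ and $G_\nu$ be the matrices with rows $o_k^\top$ and $g_{\nu,k,\omega_k}^\top$. Then $M_\nu=O^{-1}G_\nu$ satisfies \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:out}. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

\paragraph{Sufficiency}
An $n\times d\times n$ tensor of rank at most $R$ has rank at most $\min\{R,\Rmax(n)\}$. By \eqref{eq:dense}, it has border rank at most $\min\{R,\Rtyp(n)\}$. The computed function depends continuously on the tensor, and it is unchanged when we add units with zero weights. Both inclusions follow.

\paragraph{Necessity}
The conditions on $R'$ follow from Theorem~\ref{thm:out}. It remains to find, in each case, a function in the left-hand class that is not a limit of 2RNN functions of hidden size $m<n$.

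For $\tanh$, we apply Lemma~\ref{lem:generic}. For CPRNNs, take $\T=0$, $w=\one$ and an incommensurate $U$. For CPBIRNNs, take the target constructed above with $r=1$.

For ReLU, take a first-order network whose first output is $\sum_{k=1}^n\max\{x_1-k,0\}$. Along a line in the direction $e_1$, it has $n$ breakpoints. The first output of a network of size $m$ has at most $m$ breakpoints on any line. The same holds for a limit of such outputs, as one sees by passing to a subsequence along which the breakpoints converge in $[-\infty,\infty]$. For CPBIRNNs, take $h^0=e_1$, $w=\one$ and $\T(h,x)_k=h_1(x_1-kx_2)$, which has rank at most two, and restrict to $x_2=1$.

For the identity, take the shift register $h_1^t=x_1^t$, $h_{k+1}^t=h_k^{t-1}$, with output $h_n$. Choose non-empty histories $u_0,\dots,u_n$ leading to $0,e_1,\dots,e_n$, and let $v_k$ consist of $k-1$ zero inputs. Then $\big(f(u_iv_k)-f(u_0v_k)\big)_{i,k=1}^n$ is a permutation matrix. In a linear 2RNN of size $m$, the output on $uv_k$ is an affine function of the state after $u$. The corresponding matrix therefore has rank at most $m$, and this bound passes to limits. \qed

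\subsection{Proof of Theorem~\ref{thm:deep}}

The inclusion is clear. If $n\le d$, padding shows that every $n\times n\times n$ tensor has rank at most $\Rmax(n)$, which gives the equality. Let now $r=R+1\le\Rmax(n)$.

\paragraph{The case $r\le n$}
We recall the dimension argument of \citet{liz26}. At rank $R$, the top states at positive times span at most $R$ dimensions. Use $\T^{[r]}$ in the first layer and $(h,y)\mapsto h_1y$ on $\R^r$ in the others, with initial states $\one$, and pad to size $n$. All these tensors have rank $r$. On $t$ copies of $e_1$, the top state is a non-zero multiple of $(\mu_i^t)_i$, and these vectors span $r$ dimensions.

\paragraph{The target for $r>n$}
The first layer is the network of Lemma~\ref{lem:linear}, rewritten in the coordinates $Gh$ for a matrix $G$ chosen as follows. Let $K$ be the field of rational functions in the inputs $x^2,x^3,\dots$, and regard each coordinate of each state as a linear form in $x^1$ over $K$. Fix $i\ne j$ and $\tau,\tau'\ge1$. By Lemma~\ref{lem:linear}(c), rows $i$ and $j$ of $G$ can be chosen so that
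\begin{equation}\label{eq:coprime}
(Gh^\tau)_i\ \text{ and }\ (Gh^{\tau'})_j\ \text{ are linearly independent over $K$.}
\end{equation}
This condition then holds outside the zero set of a non-zero polynomial in $G$. There are countably many such conditions, so some invertible $G$ satisfies them all.

Each upper layer has initial state $\one$ and tensor $(h,y)\mapsto h\odot y$, of rank $n<r$. By induction, at time $t$ the coordinate $h_i^{(l)}$ is a product of $\binom{t+l-2}{l-1}$ forms $(Gh^\tau)_i$. By \eqref{eq:coprime}, distinct coordinates are non-zero and coprime in $K[x^1]$. The same induction shows that layer $l$ of any deep linear BIRNN has degree at most $\binom{t+l-2}{l-1}$ in $x^1$.

Fix a competing network of depth $D$ and hidden size $n$. We say that a property holds \emph{eventually} if it holds for all histories beyond some length.

\begin{lemma}\label{lem:free}
Let $2\le l\le D$ and $k=h^{(l)}$. Let $z(u)$ list the states of the layers below $l$ in both networks. If $c\in\R[z]^n$ satisfies $c(z(u))^\top k(u)=0$ eventually, then $c(z(u))=0$ eventually.
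\end{lemma}

\begin{proof}
The vectors $c$ satisfying the hypothesis form a submodule of $\R[z]^n$. By Hilbert's basis theorem, it is generated by the rows of a finite matrix $C(z)$. Let $E(u)\subseteq\R^n$ be the row space of $C(z(u))\diag(k(u))$. Eventually, $E(u)$ is orthogonal to $\one$.

Fix an input $x$. Then $z(ux)$ is a polynomial function of $z(u)$, and $k(ux)=k(u)\odot h^{(l-1)}(ux)$. So for each $c$ in the module there is $\tilde c\in\R[z]^n$ with
\[
c(z(ux))\odot k(ux)=\tilde c(z(u))\odot k(u)\qquad\text{for all }u .
\]
Summing the coordinates shows that $\tilde c$ is also in the module. Hence $E(ux)\subseteq E(u)$.

The maximal dimension of $E(u)$ over histories of length $t$ is attained for generic $u$, and it is non-increasing in $t$. Choose $t_1$ such that, from length $t_1$ on, it equals a constant $\rho$ and $E(u)\perp\one$. If $\rho=0$ we are done, since each $k_i$ is a non-zero polynomial at each length.

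Suppose $\rho>0$. For generic $u$ of length $t\ge t_1$ we have $E(u)=E(u')$, where $u'$ is the prefix of length $t_1$. The reduced echelon basis of a non-zero subspace orthogonal to $\one$ has a non-zero entry outside the pivot columns. So there are column sets $I\cup\{i\}$ and $I\cup\{j\}$ of size $\rho$, with $i\ne j$, on which the maximal minors of a basis of $E(u')$ are non-zero for generic $u'$. The ratio of these minors does not depend on the basis. It is a non-zero rational function $A/B$ of the first $t_1$ inputs.

Computing the same ratio from $\rho$ generically independent rows at length $t$ gives
\[
A\,\Delta_j(z(u))\,k_j(u)=B\,\Delta_i(z(u))\,k_i(u),
\]
where $\Delta_i,\Delta_j$ are minors of $C$ and both sides are non-zero polynomials in $u$. By coprimality, $k_j$ divides $B\,\Delta_i(z(u))$ in $K[x^1]$. The first has degree $\binom{t+l-2}{l-1}$. The second has degree $O(t^{l-2})$, because $B$ and $C$ do not depend on $t$. This is a contradiction for large $t$.
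\end{proof}

\paragraph{Identifying the layers}
We first note that, in each layer of the target, the states beyond any given length span $\R^n$. For the first layer this is Lemma~\ref{lem:linear}(a). For the others it is Lemma~\ref{lem:free} with $c$ constant.

Suppose the two networks eventually have the same states $k$ in a layer $l\ge2$. Let $\mathcal S$ be the competitor's tensor in that layer. Let $g$ and $h$ be the states of layer $l-1$ in the competitor and in the target. Eventually,
\[
\sum_{i=1}^nk_i(u)\,\big[\mathcal S(e_i,g(ux))-h_i(ux)e_i\big]=0 .
\]
Apply Lemma~\ref{lem:free} to each coordinate of this identity, for $x=e_1,\dots,e_d$. The brackets are linear in $x$, so they eventually vanish for all $x$. Summing them gives $h=Mg$ eventually, with $M=\mathcal S(\one,\cdot)\in\R^{n\times n}$. The states $h$ span, so $M$ is invertible. Discard the layers above $l-1$, and rewrite the competitor's layer $l-1$ in the coordinates $Mg$. This preserves the rank of its tensor, and the two networks now eventually agree in layer $l-1$.

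If the competitor computes the target function, we can start at $l=D$ and descend to the first layer. There the states eventually agree and span $\R^n$, so the two first-layer tensors are equal. The competitor therefore has rank at least $r$. \qed

\subsection{Additional Lemmas}\label{sec:add}

\begin{lemma}\label{lem:tensor}
There is a tensor $\T=\T^{[r]}\in\R^{s\times d\times s}$ of rank $r$ such that the values of $\T$ span $\R^s$, and so do those of $\T^\top$. It has border rank $r$ if $r\le\Rtyp(n)$. If $r>n$, then $n\ge2$, and each of the families $\T(p,\cdot)$, $\T^\top(p,\cdot)$ and $\T_x$ contains a matrix of rank at least two.
\end{lemma}

\begin{proof}
For $r\le n$, put $\T(h,x)=x_1\diag(\mu)h$ with $0<\mu_1<\dots<\mu_r<1$. It has rank at most $r$ and an invertible $r\times r$ slice, so its rank and border rank are both $r$.

Let $r>n$. Then $n\ge2$, since $\Rmax(1)=1$. Let $S_j$ be the set of $n\times d\times n$ tensors of rank at most $j$. Summing $r$ terms of a minimal decomposition of a tensor of maximal rank gives a tensor $\T_0$ of rank $r$.

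If $r\le\Rtyp(n)$, we can instead take $\T_0\in S_r\setminus\overline{S_{r-1}}$, by a standard argument \citep[cf.][]{bbo}. If this set were empty, $\overline{S_{r-1}}$ would be stable under adding rank-one tensors. It would then be the whole space, contrary to \eqref{eq:dense}.

Write $\T_0=\CP{A_0,B,C_0}$ with $r$ columns. Choose $A,C\in\R^{n\times r}$ of rank $n$ whose row spaces contain those of $A_0$ and $C_0$, and put $\T=\CP{A,B,C}$. Then $\T_0$ is a restriction of $\T$, so $\T$ has the required rank and border rank.

In this minimal decomposition, the matrices $c_jb_j^\top$ formed from the columns of $C$ and $B$ are linearly independent, since otherwise one term could be absorbed in the others. So $\T(h,\cdot)=0$ implies $A^\top h=0$, hence $h=0$. This says that the values of $\T^\top$ span. The claim for $\T$ is symmetric.

If all the matrices $\T(e_i,\cdot)$ had rank at most one, $\T$ would have rank at most $n<r$. The same applies to $\T^\top$. Finally, the non-zero members of a linear space of matrices of rank at most one share their column space or their row space. For the matrices $\T_x$, this would contradict the spanning properties, as $n\ge2$.
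\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose the values of $\T\in\R^{s\times d\times s}$ span $\R^s$. For any proper subspaces $E,F\subset\R^s$, there are $p\notin E$ and $\xi\in\R^d$ with $\T(p,\xi)\notin F$.
\end{lemma}

\begin{proof}
The subspace $\{p:\T(p,\R^d)\subseteq F\}$ is proper, and $\R^s$ is not a union of two proper subspaces.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $r>n$ and $\T=\T^{[r]}$. There are an invertible matrix $P$ and vectors $h^0,w$ such that the linear BIRNN $h^t=\T_{x^t}Ph^{t-1}$ has the following properties.
\begin{itemize}
\item[(a)] For every $t\ge n-1$, the states at time $t$ span $\R^n$.
\item[(b)] For $v=(v^1,\dots,v^{n-1})$, put $o_v^\top=w^\top\T_{v^{n-1}}P\cdots\T_{v^1}P$, so that $w^\top h(uv)=o_v^\top h(u)$. The vectors $o_v$ span $\R^n$.
\item[(c)] For every $t\ge1$ and generic $x^2,\dots,x^t$, the linear map $x^1\mapsto h^t$ has rank at least two.
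\end{itemize}
\end{lemma}

\begin{proof}
We use the parameters $(P,p,w)$, where $p$ stands for $Ph^0$, so that $h^1=\T(p,x^1)$. For invertible $P$, property (a) follows from its case $t=n-1$, because the values of $\T$ span. That case, property (b), each instance of (c), and the invertibility of $P$ are countably many Zariski-open conditions on the parameters. It is therefore enough to satisfy each one separately.

For (a), choose $p_1,\xi_0,\xi_1$ such that $y_1=\T(p_1,\xi_0)$ and $y_2=\T(p_1,\xi_1)$ are independent. For $i=2,\dots,n-1$, Lemma~\ref{lem:greedy} gives $p_i$ independent of $p_1,\dots,p_{i-1}$, and $\xi_i$ such that $y_{i+1}=\T(p_i,\xi_i)$ is independent of $y_1,\dots,y_i$. Complete the $p_i$ to a basis with $p_n$. Put $Py_i=p_i$ and $h^0=y_1$. The input $\xi_0$ fixes $y_1$, and $\xi_i$ sends $y_i$ to $y_{i+1}$. So $n-i$ copies of $\xi_0$ followed by $\xi_1,\dots,\xi_{i-1}$ lead to $y_i$ at time $n-1$.

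For (b), apply the same construction to $\T^\top$. It gives an invertible $P'$ and a vector $g$ such that the vectors $\T_{v^1}^\top P'\cdots\T_{v^{n-1}}^\top P'g$ span. With $P=P'^\top$ and $w=P'g$, their images under $P'$ are the vectors $o_v$.

For (c), choose $p$ such that the image of $\T(p,\cdot)$ contains a plane $F$. Choose $x$ and a plane $E$ on which $\T_x$ is injective. Let $P$ have image $E$ and a kernel complementary to both $F$ and $\T_xE$. Then every power of $\T_xP$ is injective on $F$. So the map $x^1\mapsto h^t$ has rank at least two for $x^2=\dots=x^t=x$, and hence for generic inputs.
\end{proof}

\end{document}
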